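# Causal Re-Threading: Tight Reach Bounds via Triangular Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Threaded attention splits the tokens into threads of at most $k$ tokens, attends inside each thread, and changes the split between layers. The JPmHC paper shows that $m$ such layers connect $k^m$ tokens without a mask, and that $2m-1$ layers suffice under a causal mask. We determine how far the causal bound can be improved. Let $T_k(L)$ be the longest sequence on which $L$ layers let every token reach its whole past, and let $\lambda=1/(2\sin\frac{\pi}{4k+2})\approx 2k/\pi$. We prove:

(i) an explicit schedule serves at least $\frac12\lambda^{L-1}$ tokens, and for large $k$ its depth is within one layer of optimal;

(ii) $T_k(L)=\Theta_L(k^{L-1})$ at every fixed depth $L\ge2$;

(iii) $T_k(L)=\Theta(\lambda^{L-1/2})$, with absolute constants, once also $L\ge\ln^2k$;

(iv) as $k\to\infty$, the loss in the exponent falls from one layer to half a layer along an explicit function of $L/\ln k$.

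We also find the exponential growth rate when each layer has several threadings.

## 1 Introduction

Dense attention has quadratic cost, which has motivated strided patterns (Child et al., 2019), shifted windows (Liu et al., 2021) and dilated segments (Ding et al., 2023). A basic test of such a pattern is whether each output can depend on every earlier input. If no path joins two tokens, the corresponding block of the Jacobian vanishes for all weights.

**Threaded attention.** In their study of orthogonal hyper-connections, Sengupta, Wang and Brunswic (2026, appendix, "Threaded attention") observe that a causal bistochastic or orthogonal mixer is diagonal. Such a mixer cannot carry information between contiguous slices of a sequence. One remedy they consider is to re-thread the tokens between layers.

**The causal gap.** Without a mask, threading by digits connects $k^m$ tokens in $m$ layers. With a causal mask they prove $T_k(2)=2k-1$, and their sweep schedule gives $T_k(2m-1)\ge k^m$. This leaves a factor of two in depth.

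**Open questions.** The gap raises three questions.

1. *By what factor can one more causal layer extend the context?*
2. *How many layers does causality cost beyond this rate?*
3. *What changes if each stream or head has its own threading?*

**Contributions.** **First**, the factor is the spectral norm of the $k\times k$ causal mask,
$$\lambda=\lambda_k:=\frac1{2\sin\frac{\pi}{4k+2}}.$$

**Theorem 1.1 (Causal reach).** *There are absolute constants $c,C>0$ such that, for all $k,L\ge2$,*
$$\max\Big\{\tfrac12\lambda^{L-1},\ c\,\lambda^{L-1/2}e^{-C\ln^2k/L}\Big\}\ \le\ T_k(L)\ \le\ \min\big\{2k^{L-1},\ 8\lambda^{L-1/2}\big\}.$$

The bounds match up to constants for bounded $L$ and for $L\ge\ln^2k$, with different exponents in the two cases.

**Second**, we find the exponent in between. Put $\gamma(0)=\gamma(1)=1$ and
$$\gamma(\theta):=\frac{\sin\pi\theta}{\pi\,\theta^{1-\theta}(1-\theta)^{\theta}},\qquad
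\Phi(\tau):=\max_{0\le\theta\le1/2}\Big\{1-\theta-\tau\ln\frac{\pi\gamma(\theta)}2\Big\}.$$
The function $\Phi$ is continuous and decreases from $\Phi(0)=1$ to $\Phi(\infty)=\frac12$.

**Theorem 1.2 (Crossover).** *As $k\to\infty$, uniformly in $L\ge2$,*
$$T_k(L)=\lambda^{\,L-\Phi(L/\ln k)+o(1)}.$$

So causality costs a factor of about $2/\pi$ per layer, plus an overhead of one layer in shallow stacks and half a layer in deep ones.

**Third**, with $n$ threadings per layer the rate is again a matrix norm, equal to $n\lambda+O(n)$ (Theorem 3.5).

## 2 Limits on the Reach

**Model.** Tokens are integers. A *threading* partitions the tokens into *threads* of size at most $k$. A *schedule* of depth $L$ is a sequence of $L$ threadings. Token $z$ *knows* token $i$ after $\ell$ layers if there is a path
$$i=x_0\le x_1\le\dots\le x_\ell=z$$
in which $x_{r-1}$ and $x_r$ share a thread of layer $r$. Token-wise operations, including per-token gates and mixers, do not change this relation.

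A schedule on $[1,T]$ is *complete* if each token ends up knowing all earlier ones. The largest $T$ with a complete schedule of depth $L$ is $T_k(L)$.

**Norms of the mask.** Let $\Delta_k$ be the lower-triangular $k\times k$ matrix of ones, and let $\lambda(\theta)$ be its operator norm on $\ell^{1/\theta}$. Then $\lambda(0)=k$ and $\lambda(\frac12)=\lambda$.

**Theorem 2.1 (Upper bounds).** *For $k,L\ge2$ and $0\le\theta\le1$,*
$$\text{(i) }\ T_k(L)\le\tfrac\pi2\lambda^L,\qquad
\text{(ii) }\ T_k(L)\le2k^{L-1},\qquad
\text{(iii) }\ T_k(L)\le4k^{1+\theta}\lambda(\theta)^{L-2}.$$

Part (iii) at $\theta=\frac12$ gives $T_k(L)\le 8\lambda^{L-1/2}$, since $k\le\pi\lambda/2$.

The proof is in Appendix B. It cuts the sequence and finds many individual tokens that the inner $L-2$ layers must join to many whole threads. The resulting submatrix is up to $k$ times longer than it is wide. In spectral norm this imbalance is worth $\sqrt k$, which is the half layer.

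## 3 Schedules

Paths are monotone, so we may build a schedule on $\mathbb Z$ and restrict it to an interval. Tokens not mentioned in a layer form singleton threads.

### 3.1 Circuits

A *circuit* has finitely many *wires*. The *sources* start with value $1$ and the other wires with value $0$. Each layer consists of disjoint *gates*. A gate is a list $(w_1,\dots,w_r)$ of $r\le k$ wires, and it replaces the value $v(w_s)$ by $v(w_1)+\dots+v(w_s)$.

Values count paths. Different gates may order the same wires differently, which threads cannot do. Nevertheless, every circuit gives a causal schedule in which each counted path brings new information.

**Lemma 3.1 (Lifting).** *Take a circuit with $j$ layers, $W$ wires and $b$ sources. For $x\in\mathbb Z$, let $Z_x$ be a set of $W$ tokens lying entirely before $Z_{x+1}$. Suppose the first $b$ tokens of $Z_x$ know a set $I_x$.*

*Then the tokens of $Z_x$ can be labelled $(x,w)$ by the wires, with the sources first and in any prescribed order, so that after $j$ suitable threadings of $\bigcup_x Z_x$,*
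$$(x,w)\ \text{ knows }\ I_y\quad\text{for all }\ x-v(w)<y\le x. \tag{1}$$

### 3.2 The zigzag schedule

We first lift a single gate on $k$ wires whose order is reversed at every layer.

**Proposition 3.2 (Zigzag).** *For $k\ge2$ and $L\ge4$ there is an explicit schedule of depth $L$ on $\mathbb Z$ in which every token $z$ knows $(z-D,z]$, where*
$$D\ \ge\ \frac{k^2(k+1)}{4\sqrt2}\,\lambda^{L-4}\ \ge\ \tfrac12\lambda^{L-1}.$$

Both statements are proved in Appendix C. For $L=2,3$, the bound $T_k(L)\ge\frac12\lambda^{L-1}$ follows from $T_k(2)\ge k$ and from the sweep's $T_k(3)\ge k^2$.

**Values.** By Theorem 2.1, these schedules are within two layers of optimal when $\lambda\ge\pi$, which holds for $k\ge5$. They are within one layer when $\lambda\ge256$, which holds for $k\ge402$. For fixed $m\ge2$ and large $k$, they serve $k^m$ tokens in $m+2$ layers, and no schedule does so in $m$.

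For $k=64$, five layers serve over $1.9\cdot10^6$ tokens, while four serve at most $524{,}288$. A million tokens therefore need exactly five layers. The sweep uses seven.

### 3.3 Widening circuits

To gain the half layer, we let the set of useful tokens grow from a fraction $1/k$ of the sequence to a constant fraction. The last layer can then use threads that span the whole sequence. Put $h:=\lfloor k/2\rfloor-1$.

**Proposition 3.3 (Reduction).** *Let $k\ge4$. Suppose a circuit with $j\ge1$ layers, $h^2$ wires and $h$ sources ends with $g\ge h$ wires of value at least $v>0$. Then $T_k(j+4)\ge h^2gv$.*

Widening by a factor $1+\epsilon$ in one layer wastes a fraction $O(\epsilon^2+1/k)$ of that layer's gain. Spreading the widening over the depth gives the following bound.

**Proposition 3.4 (Slow widening).** *There are absolute constants $c,C>0$ such that $T_k(L)\ge c\lambda^{L-1/2}e^{-C\ln^2k/L}$ for all $k,L\ge2$.*

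The proofs are in Appendix D and complete Theorem 1.1. When $L$ is of order $\ln k$, the widening must be fast. Appendix E treats this regime with type classes and proves Theorem 1.2.

### 3.4 Several threadings per layer

Suppose each layer has $n$ threadings, for instance one per stream or head, and each step of a path may use any one of them. Write $T_{k,n}(L)$ for the reach, and put $N_k:=\Delta_k-I$.

**Theorem 3.5.** *Fix $k\ge2$ and $n\ge1$, and let $\lambda_{k,n}:=\|I+nN_k\|_2$. As $L\to\infty$,*
$$\lambda_{k,n}^{\,L-O_{k,n}(\log L)}\ \le\ T_{k,n}(L)\ \le\ \tfrac\pi2\lambda_{k,n}^L.$$

The proof is in Appendix F.

## 4 Related Work

**Sparse causal attention.** The closest results are the two-layer count and the sweep of Sengupta et al. (2026). Yang (2026) uses the same notion of reach to analyse fixed blocks, sliding windows and boundary bridges. We optimise over all sequences of partitions.

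**Gossip and parallel prefix.** At $k=2$ a thread is a one-way call and $\lambda$ is the golden ratio. This rate is classical for one-way gossip (Entringer and Slater, 1979; Even and Monien, 1989), and Lin and Lin (2000) attain it for prefix computation. We claim nothing new for $T_2(L)$.

Theorem 2.1(i) is the norm argument of Even and Monien, applied to larger blocks. The zigzag extends the Fibonacci schedules, with offsets in the manner of Kogge and Stone (1973). For larger triangular blocks, scans in the style of Brent and Kung (1982) take about $2\log_kT$ rounds (Zouzias and McColl, 2023), as the sweep does. We know of no earlier result on the overhead or its crossover, both of which are invisible at bounded $k$.

**Norms and entropy.** Schmidt (1940) showed that $\gamma(\theta)$ is the norm of the Volterra operator $f\mapsto\int_0^xf$ on $L^{1/\theta}[0,1]$. Appendix E uses the standard duality between norm and entropy inequalities (Carlen and Cordero-Erausquin, 2009) and the method of types (Csiszár and Körner, 1981).

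## 5 Limitations

**Scope.** Reach is necessary for dependence, but it does not measure the strength of that dependence or the quality of a trained model. Our schedules use some threads shorter than $k$. Mixers that act across tokens are outside the model.

**Constants.** We have not optimised $c$ and $C$, and the widening circuits are asymptotic constructions. For unbounded $L=o(\ln^2k)$, Theorem 1.2 determines the reach only up to a factor $k^{o(1)}$. For $n\ge2$ we determine the rate but not the overhead.

## 6 Conclusion

The sweep's factor of two in depth can be replaced by $\ln k/\ln\lambda$, and by nothing smaller. For large $k$ the remaining cost of causality is $\Phi(L/\ln k)+o(1)$ layers. The leading constants, and the overhead with several threadings, remain open.

## A Overview and notation

**Map.** Appendix B proves the upper bounds, and Appendices C–F give the constructions. We write $[q]=\{1,\dots,q\}$. Unmarked norms are Euclidean or spectral.

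**The reversed mask.** Let $K$ be $\Delta_k$ followed by reversal of the coordinates:
$$(Kf)(s):=\sum_{r\le k+1-s}f(r).$$
This matrix is symmetric. Put $\omega:=\pi/(2k+1)$. The identity
$$\sum_{r=1}^b\cos\big((r-\tfrac12)x\big)=\frac{\sin bx}{2\sin(x/2)},$$
at $x=(2i-1)\omega$ for $i\in[k]$, shows that $\cos((s-\frac12)x)$ is an eigenvector with eigenvalue $(-1)^{i-1}/(2\sin(x/2))$. Hence $\|\Delta_k\|=\lambda$, and $(2k+1)/\pi\le\lambda\le k$. The other eigenvalues have modulus at most $\lambda/(3-\lambda^{-2})\le\lambda/2$. The top eigenvector satisfies
$$\phi(s)=\sin((k+1-s)\omega),\qquad \sum_{s\le b}\phi(s)=\lambda\sin b\omega,\qquad\|\phi\|^2=\frac{2k+1}4. \tag{2}$$

**Other norms.** Duality and reversal give $\lambda(\theta)=\lambda(1-\theta)$. The matrices $\Delta_k/k$ and $N_k/k$ have the norms of integral operators whose step kernels differ from the Volterra kernel only on $k$ diagonal squares. The Schur test and Schmidt's formula give
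$$|\lambda(\theta)-k\gamma(\theta)|\le1,\qquad\big|\|N_k\|_{1/\theta}-k\gamma(\theta)\big|\le1. \tag{3}$$

By Riesz–Thorin, $\ln\gamma$ is convex. It is also symmetric about $\frac12$, analytic on $(0,1)$ and non-constant. Its unique minimiser is therefore $\frac12$, where $\gamma=2/\pi$. The stated properties of $\Phi$ follow.

## B Upper bounds

*Proof of Theorem 2.1.* Give each layer the $0/1$ matrix whose $(z,i)$ entry is $1$ when $i\le z$ share a thread. Up to a permutation, this is a direct sum of submatrices of $\Delta_k$. Its norm on both $\ell^{1/\theta}$ and $\ell^{1/(1-\theta)}$ is thus at most $\lambda(\theta)$.

For a complete schedule, the product of these matrices dominates $\Delta_T$ entrywise. So $2T/\pi\le\lambda_T\le\lambda^L$, which is (i).

Let $M$ be the product of layers $2,\dots,L-1$. We claim that, for positive integers $a,b$,
$$T>2k(a+b-2)\quad\Longrightarrow\quad a^\theta b^{1-\theta}\le k^\theta\lambda(\theta)^{L-2}. \tag{4}$$

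Put $t:=k(a+b-2)+1$. Each of $[1,t]$ and $[t,T]$ has more than $k(a+b-2)$ tokens. Choose a family $\mathcal A$ of $a+b-1$ first-layer threads meeting $[1,t]$. Choose a family $\mathcal B$ of $a+b-1$ last-layer threads meeting $[t,T]$.

The *arrival* of a thread is its first token in $[t,T]$, or $\infty$ if it has none. Sort each family by arrival. Call its first $b$ threads *early* and its last $a$ threads *late*, so that the $b$-th is both. Let $\alpha$ and $\beta$ be the $b$-th arrivals in $\mathcal A$ and $\mathcal B$. Note that $\beta$ is finite.

*Case $\beta<\alpha$.* A late thread of $\mathcal A$ misses $[t,\beta]$. Let $i$ be its last token before $t$. Any path from $i$ to the arrival of an early thread of $\mathcal B$ has $x_1=i$, and has $x_{L-1}$ in that thread. So $M$ has a submatrix with $a$ columns, at most $kb$ rows, and entry sum at least $ab$.

*Case $\alpha\le\beta$.* Let $i$ be the arrival of an early thread of $\mathcal A$, and $z$ that of a late thread of $\mathcal B$. Then $t\le i\le z$. Any path from $i$ to $z$ has $x_{L-1}=z$, and has $x_1$ in the thread of $i$. So $M$ has a submatrix with $a$ rows, at most $kb$ columns, and entry sum at least $ab$.

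In both cases Hölder's inequality gives $ab\le\lambda(\theta)^{L-2}a^{1-\theta}(kb)^\theta$. This proves (4).

For (ii), take $\theta=0$, $a=1$ and $b=k^{L-2}+1$. For (iii), take $a=b=\lfloor k^\theta\lambda(\theta)^{L-2}\rfloor+1$. With either choice the conclusion of (4) fails, so $T\le2k(a+b-2)$. ∎

## C Lifting and the zigzag schedule

*Proof of Lemma 3.1.* Delete from each gate its leading wires of value zero. This changes no value, and every remaining wire of a gate is positive after that gate.

Order the wires by the layer in which they become positive, with the sources first. Wires that become positive in the same gate keep that gate's order. Wires that stay zero come last. Label each $Z_x$ in this order. Then (1) holds initially.

For a list $(w_1,\dots,w_r)$, put $V_s:=v(w_1)+\dots+v(w_s)$. The *chains* of the list are the sequences
$$(x+V_1,w_1),\ \dots,\ (x+V_r,w_r),\qquad x\in\mathbb Z.$$
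Chains with different $x$, or from disjoint lists, are disjoint. By (1), the $s$-th token of a chain knows $I_y$ for $x+V_{s-1}<y\le x+V_s$.

The chains of a gate are increasing. If $v(w_s)>0$, the $s$-th token lies in a later set $Z$ than its predecessor. If $v(w_s)=0$, the two lie in the same set, but $w_s$ becomes positive in this gate and so is ordered after $w_{s-1}$.

Use the chains of the gates as threads. The $s$-th token then learns $I_y$ for $x<y\le x+V_s$. This is (1) for its new value $V_s$. ∎

We will also use chains after the last layer of a circuit. If a list has positive values with sum $V$, its chain ending in $Z_x$ is increasing, and its tokens jointly know $I_y$ for $x-V<y\le x$.

*Proof of Proposition 3.2.* Set
$$a:=\lfloor(k+1)/2\rfloor,\qquad b:=k+1-a,\qquad p:=ak,\qquad j:=L-4.$$
Call the multiples of $k$ *hubs*. Put $I_x:=((x-1)p,xp]$ and $Z_x:=[xp,xp+k)$. The only hub in $Z_x$ is $xp$. Let $u$ be the indicator of the first $b$ coordinates.

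- **Layer 1.** Use the blocks $((y-1)k,yk]$.
- **Layer 2.** Thread the $a$ hubs of $I_x$ with the $b-1$ tokens following $xp$. Each hub of $I_x$ now knows $I_x$ up to itself, and the first $b$ tokens of $Z_x$ know all of $I_x$.
- **Layers $3,\dots,L-2$.** Lift the circuit that has one gate on $k$ wires, with the order reversed after each layer. Place the $b$ sources in the first $b$ slots, with the wire of $xp$ in slot $b$. After $j$ layers and reversals, the values by slot are $K^ju$. The wire of $xp$ is in slot $a$ or $b$, so it is among the first $b$.
- **Layer $L-1$.** List the wires in the first $b$ slots, putting that of $xp$ last. Their values are positive and sum to $V:=u^\top K^ju$. Thread the chain ending at $xp$ with the $a-1$ hubs in $(xp,(x+1)p)$. Every hub $z\in[xp,(x+1)p)$ now knows $((x-V)p,z]$.
- **Layer $L$.** Use the blocks $[yk,(y+1)k)$. The last statement now holds for every token $z\in[xp,(x+1)p)$.

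We may therefore take $D=Vp\ge Vk^2/2$.

Both $b$ and $1/\omega$ are at least $(k+1)/2$. Since $\sin y\le\min(1,y)$,
$$(Ku)(s)=\min(b,k+1-s)\ge\tfrac{k+1}2\phi(s).$$
Also $b\omega\in[\pi/4,\pi/2]$. For $j\ge1$, (2) gives
$$V\ge\tfrac{k+1}2\lambda^{j-1}u^\top\phi\ge\tfrac{k+1}{2\sqrt2}\lambda^j.$$
The last bound also holds for $j=0$, where $V=b$. This proves the first inequality of the proposition.

Finally, $k^2(k+1)/(2k+1)^3$ and $(2k+1)/\lambda$ both increase with $k$. Hence $k^2(k+1)/\lambda^3$ is at least its value at $k=2$, which is $12/(2+\sqrt5)>2\sqrt2$. This proves the second. ∎

## D Widening circuits

*Proof of Proposition 3.3.* Cut $\mathbb Z$ into blocks of length $2h+2\le k$, one of which starts at token $1$. In each block, call the $h+1$ odd tokens *ports*, the last token the *hub*, and the other $h$ tokens *relays*.

Put $p:=h(2h+2)$ and $I_x:=((x-1)p,xp]$. Let $Z_x$ consist of the $h^2$ relays of $I_{x+1}$. Put $r:=\lfloor g/h\rfloor$, so that $g/(2h)\le r\le h$.

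- **Layer 1.** Use the blocks.
- **Layer 2.** Thread the $h$ hubs of $I_x$ with the first $h$ tokens of $Z_x$. The latter now know $I_x$.
- **Layers $3,\dots,j+2$.** Lift the circuit on the relays. In layer 3, also thread together the $h$ hubs in $[xp,(x+1)p)$. Each such hub $y$ then knows $((x-1)p,y]$.
- **Layer $j+3$.** Form $h$ disjoint lists, each with $r$ wires of value at least $v$. For the $i$-th block of $I_{x+1}$, form one thread from its ports, the hub just before it, and the chain of the $i$-th list ending in $Z_{x-1}\subset I_x$. These threads are disjoint and have at most $2h+2$ tokens.

Consider a port $z\in I_{x+1}$. It knows its own block up to $z$ from layer 1. The hub supplies the rest of $((x-1)p,z]$. The chain supplies at least $\lceil rv\rceil$ intervals $I_y$ immediately before that. So $z$ knows $(z-D,z]$, where $D:=p\lceil rv\rceil$ is even.

- **Layer $j+4$.** For each odd $z\in[1,D]$, use the thread $\{z+iD,\ z+1+iD:\ 0\le i\le h\}$.

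These threads partition $[1,(h+1)D]$. The windows known to the ports $z,z+D,\dots,z+iD$ cover $[1,z+iD]$. So the schedule is complete on this interval, whose length is $(h+1)D\ge2h^3rv\ge h^2gv$. ∎

*Proof of Proposition 3.4.* Implicit constants in this proof are absolute. If $k$ is bounded or $L<8000\ln k$, the claim follows from $T_k(L)\ge\frac12\lambda^{L-1}$, on taking $c$ small and $C\ge4000$. So assume that $k$ is large and that $\eta:=8\ln k/L\le10^{-3}$. Put $j:=L-4$.

**States.** A *state* $(G,f)$ consists of $k$ disjoint classes of $G$ wires each, where the wires of class $s$ have value at least $f(s)\ge0$. The initial state is $(1,u)$, where $u$ now indicates the first $h$ coordinates.

Apply $G$ gates, each listing one wire from every class in class order, and then reverse the class names. This gives the state $(G,Kf)$, and $Kf$ is non-increasing.

Next choose an integer $G'=(1+\epsilon)G\ge G$. List the wires by class, append $(G'-G)k$ unused wires, and cut the list into classes of size $G'$. In one layer we have reached the state $(G',S_\epsilon Kf)$, where
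$$(S_\epsilon f)(s):=f(\lceil(1+\epsilon)s\rceil)$$
and vectors are extended by zero beyond $k$.

Put $\psi:=\phi/\|\phi\|$. Write $f=\alpha\psi+f^\perp$ with $f^\perp\perp\psi$, and set $\kappa:=\|f^\perp\|/\alpha$. A layer with $\epsilon=0$ multiplies $\alpha$ by $\lambda$ and at least halves $\kappa$.

**One widening layer.** Suppose $1/k\le\epsilon\le1/500$ and $\kappa\le1$. The $0/1$ matrix $K-S_\epsilon K$ is supported on at most $\lceil\epsilon k\rceil\le2\epsilon k$ antidiagonals. Hence
$$\|K-S_\epsilon K\|\le4\epsilon\lambda,\qquad\|\psi-S_\epsilon\psi\|\le4\epsilon.$$
The vector $\psi$ is decreasing, and $\psi(1)^2\le2/k$ by (2). Therefore
$$\|S_\epsilon\psi\|^2\ge\int_1^\infty\psi(\lceil(1+\epsilon)x\rceil)^2\,dx\ge\frac1{1+\epsilon}-\frac2k.$$
Polarisation now gives $\langle\psi,S_\epsilon\psi\rangle\ge1-\epsilon/2-1/k-8\epsilon^2$. So the new state satisfies
$$\frac{\alpha'}{\lambda\alpha}\ \ge\ 1-\frac\epsilon2-\frac1k-8\epsilon^2-4\epsilon\kappa\ \ge\ 0.98, \tag{5}$$
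$$\kappa'\ \le\ \frac{\kappa/2+8\epsilon}{0.98}\ \le\ \tfrac23\kappa+9\epsilon\ \le\ 1. \tag{6}$$

**Start.** In the first layer, pass from $G=1$ to $G=1000$. Then $0\le f\le h$, and $f(s)=h$ for $s\le k/2000$. Thus $\alpha=\Omega(\sqrt k\,\lambda)$ and $\kappa=O(1)$. Continue with $\epsilon=0$. After $i_0=O(1)$ layers in all, we have $\kappa\le1$ and $\alpha=\Omega(\sqrt k\,\lambda^{i_0})$.

**Growth.** While $G<k/12$, take $G':=G+\lceil\eta G\rceil$. This uses at most $k^2/6\le h^2$ wires. The number of these layers is at most $k$, and at most $2\ln k/\eta=L/4$. In each of them $1/k\le\epsilon_i\le\eta+1/G_i\le1/500$. The integers $G_i$ are distinct, so
$$\sum_i\epsilon_i^2=O(1+\ln^2k/L).$$

By (6), $(\sum\kappa_i^2)^{1/2}\le3+27(\sum\epsilon_i^2)^{1/2}$. Cauchy–Schwarz then gives $\sum\epsilon_i\kappa_i=O(1+\ln^2k/L)$. Also $\prod(1+\epsilon_i)\le k$, so $\sum\epsilon_i\le\ln k+\sum\epsilon_i^2$. Taking logarithms in (5), the product of the ratios $\alpha'/(\lambda\alpha)$ is at least
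$$k^{-1/2}E,\qquad E:=\exp\big(-O(1+\ln^2k/L)\big).$$

**Finish.** Use $\epsilon=0$ from now on. After $j-1$ layers, $\alpha=\Omega(E\lambda^{j-1})$ and $f$ is non-increasing. For $s\le k/2$, the last layer gives
$$(Kf)(s)\ge\tfrac12\|f\|_1\ge\frac{\alpha}{2\psi(1)}=\Omega(E\sqrt k\,\lambda^{j-1}).$$
These classes contain $\Omega(k^2)$ wires. Proposition 3.3 yields $T_k(L)=\Omega(Ek^{9/2}\lambda^{L-5})=\Omega(E\lambda^{L-1/2})$. ∎

## E The crossover

*Proof of Theorem 1.2.* Passing to subsequences, we may assume $L/\ln k\to\tau\in[0,\infty]$. The cases $\tau=0$ and $\tau=\infty$ follow from Theorem 1.1, using $k\le\pi\lambda/2$ in the first. So let $0<\tau<\infty$, and put
$$\mu:=\min_{0\le\theta\le1}\{\theta+\tau\ln\gamma(\theta)\}.$$
By the symmetry of $\gamma$, the minimum is attained in $[0,\frac12]$. Since $\lambda=2k/\pi+O(1)$, the claim reads $T_k(L)=k^{L-1+\mu+o(1)}$.

The upper bound follows from Theorem 2.1(iii) and (3). For the lower bound, fix $\delta>0$.

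**A law on ordered pairs.** Let $q$ be a large integer. For a law $\nu$ of a pair $X<Y$ in $[q]$, define
$$F(\nu,\theta):=\theta+\tau\big[(1-\theta)H(Y|X)+\theta H(X|Y)-\ln q\big],$$
where $H$ is entropy in nats.

For $0<\theta<1$, (3) gives non-negative vectors $f_1,f_2$ with $\|f_1\|_{1/(1-\theta)}=\|f_2\|_{1/\theta}=1$ and
$$Q:=\sum_{x<y}f_1(x)f_2(y)\ge q\gamma(\theta)-1.$$
Take $\nu(x,y)=f_1(x)f_2(y)/Q$ for $x<y$. By Gibbs' inequality,
$$H(X,Y)=\ln Q-\mathbb E\ln f_1(X)-\mathbb E\ln f_2(Y)\ge\ln Q+(1-\theta)H(X)+\theta H(Y).$$
Hence $\max_\nu F(\nu,\theta)\ge\theta+\tau\ln(\gamma(\theta)-1/q)\ge\mu-\delta$ once $q$ is large. By continuity this also holds at $\theta=0$ and $\theta=1$.

The function $F$ is continuous, concave in $\nu$ and affine in $\theta$. The minimax theorem therefore gives a single $\nu$ with $F(\nu,0)\ge\mu-\delta$ and $F(\nu,1)\ge\mu-\delta$. Losing another $\delta$, we take $\nu$ rational.

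**Type classes.** Let $t$ be a large common denominator of $\nu$. Let $A,B\subset[q]^t$ be the sets of words whose letter frequencies are the laws of $X$ and $Y$. By symmetry, each word of $A$ is strictly below the same number $d_+$ of words of $B$, coordinate by coordinate. Likewise each word of $B$ is strictly above $d_-$ words of $A$.

Counting only pairs of joint type $\nu$ gives
$$d_+\ge(t+1)^{-q^2}e^{tH(Y|X)},\qquad d_-\ge(t+1)^{-q^2}e^{tH(X|Y)}.$$
So for large $t$,
$$\frac\tau t\ln\frac{d_+}{2q^t}\ge\mu-3\delta,\qquad1+\frac\tau t\ln\frac{d_-}{q^t}\ge\mu-3\delta. \tag{7}$$

If $d_+<d_-$, reflect the alphabet and exchange $A$ with $B$. This swaps $d_+$ and $d_-$ and preserves (7). We may thus assume $\rho:=|B|/|A|=d_+/d_-\ge1$. From here on, implicit constants may depend on $q$ and $t$, and $k$ is large.

**A gadget.** Put $m:=\lfloor k/q\rfloor$ and take wires indexed by $[q]^t\times[m]$. In layer $i\in[t]$, a gate consists of the $qm$ wires whose words agree outside position $i$, sorted by their $i$-th letter.

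If $x$ is strictly below $y$, there are at least $m^t$ paths from $\{x\}\times[m]$ to any given wire of $\{y\}\times[m]$. Indeed, change one letter per layer and choose the first $t$ indices in $[m]$ freely. So values at least $v$ on $A\times[m]$ become values at least $d_-m^tv$ on $B\times[m]$.

**The circuit.** Write $L-4=tr+i$ with $1\le i\le t$. A gate that lists $s$ wires of value at least $v$ before $h$ other wires gives the latter value at least $sv$. Starting from the sources, do this $i-1$ times with $s=h$. In layer $i$, do it in $3q^t$ disjoint gates with $s=\lfloor h/(3q^t)\rfloor$. We obtain $3q^th\ge q|A|m$ wires of value $\Omega(k^i)$.

Now run $r$ rounds. Round $\ell$ uses $G_\ell$ disjoint gadgets, where
$$G_1:=q,\qquad G_{\ell+1}:=\min\big\{\lfloor\rho G_\ell\rfloor,\ \lfloor h^2/(q^tm)\rfloor\big\}.$$
The $G_\ell|B|m$ outputs of one round suffice for the $G_{\ell+1}|A|m$ inputs of the next. Any remaining wires can fill the other positions, because values are non-negative.

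The sequence $G_\ell$ is non-decreasing, and $G_r=\Omega(\min\{(\rho/2)^r,k\})$. We end with at least $G_rm\ge h$ wires of value $\Omega(k^i(d_-m^t)^r)$. Since $tr=O(\ln k)$, we have $(qm/k)^{tr}\to1$. Proposition 3.3 gives
$$T_k(L)=\Omega\Big(k^{L-1}\min\Big\{\Big(\frac{d_+}{2q^t}\Big)^r,\ k\Big(\frac{d_-}{q^t}\Big)^r\Big\}\Big).$$
As $r=(\tau/t+o(1))\ln k$, (7) bounds this below by $k^{L-1+\mu-3\delta-o(1)}$. Let $\delta\to0$. ∎

## F Several threadings

*Proof of Theorem 3.5.* Let $I+N^{(i)}$ be the matrix of the $i$-th threading of a layer. The layer is dominated by
$$I+\sum_iN^{(i)}=\frac1n\sum_i\big(I+nN^{(i)}\big),$$
whose norm is at most $\lambda_{k,n}$. The upper bound follows as in Theorem 2.1(i).

For the lower bound, we serve $\lambda_{k,n}^j$ tokens with $j+O(\log j)$ layers. Constants may depend on $k$ and $n$. Cut $\mathbb Z$ into *periods* of a length $p$ fixed below.

**Lanes.** A *lane* has tokens $(x,w)$, $w\in[k]$, in each period $x$. Fix a positive integer scale $R\le\lambda_{k,n}^j$. For each of $j$ layers and each of its $n$ threadings, draw offsets $o_1<\dots<o_k$ with independent gaps uniform in $[R]$. Use the threads $\{(x+o_s,w_s):s\in[k]\}$ for $x\in\mathbb Z$, reversing the order $w_1,\dots,w_k$ at every layer.

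A *route* starts on a wire and, in each layer, either stays or moves to a later slot in one threading. Its displacement in periods is the sum of the gaps it crosses. A route that moves at least once is determined by this set of gaps.

The matrix counting routes is an alternating product of $I+nN_k$ and its transpose, so its norm is $\lambda_{k,n}^j$. Write it as $I+U$, where $U$ counts the routes that move. The number of distinct gap sets is
$$1+\sum_{w,w'}U_{ww'}\ge\|I+U\|\ge R.$$

Choose $R$ of these sets. Any two have equal sums with probability at most $1/R$, so some draw has fewer than $R/2$ coinciding pairs. Fix such a draw. Its set $\mathcal D_R\subset[0,jkR]$ of displacements has at least $R/2$ elements.

**Covering.** Each integer in $(jkR,2jkR]$ lies in $\mathcal D_R+t$ for a fraction at least $1/(4jk)$ of the shifts $t\in[2jkR]$. Greedy selection covers this interval with $O(j\log(jkR))=O(j^2)$ shifts.

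Take a separate lane for each power of two $R\le\lambda_{k,n}^j$ and each of its shifts. Give each lane token $(x,w)$ a spare token $(x,w)'$ in the same period. Then $p=O(j^3)$.

**The schedule.** Run four stages.

1. Apply Proposition 3.2 with $D\ge(jk+3)p$, which takes $O(\log j)$ layers.
2. Run all lanes for $j$ layers.
3. In a lane with shift $t$, thread $(x,w)$ with $(x+t,w)'$.
4. Repeat stage 1.

Stage 1 joins all ordered pairs at most $jk+2$ periods apart. In particular, every token of period $x+1$ then knows period $x$. After stage 3, for each integer $d$ with $jk<d\le jk\lambda_{k,n}^j$, some token of period $x+1+d$ knows period $x$. After stage 4, every token of period $x+2+d$ does. Hence all ordered pairs at distance at most $\lambda_{k,n}^j$ are joined. ∎
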